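\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cP}{{\mathcal{P}}}

\title{A Short Derivation of the Pseudoweight Growth Rate of Regular LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of Flanagan's formula for the growth rate of the degree-$M$ AWGN-pseudoweight distribution of regular low-density parity-check (LDPC) code ensembles. One relative-entropy identity replaces the saddle-point theorem, the implicit differentiation and the Lagrange multiplier rule of the original argument. The published statement needs correction: the limit must be read as an upper limit, solutions with zero coordinates must be admitted, and for odd check degree finitely many normalized pseudoweights need separate treatment. We prove the corrected statement and show by example that each change is necessary.
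\end{abstract}

\section{Introduction}

The performance of a \emph{low-density parity-check} (LDPC) code \cite{Gallager} under linear-programming decoding is governed by its \emph{pseudocodewords}, which come from finite covers of the Tanner graph \cite{VK,KLVW}. On the additive white Gaussian noise (AWGN) channel, the harm done by a pseudocodeword is measured by its \emph{AWGN-pseudoweight} \cite{Wiberg}. For regular ensembles and a fixed cover degree $M$, Flanagan \cite[Theorem 1]{Flanagan} expressed the growth rate of the pseudoweight distribution through a system of $2M+1$ equations. His proof invokes the multivariate coefficient asymptotics of Burshtein and Miller \cite{BM}, differentiates the implicitly defined saddle point, and applies Lagrange multipliers.

Pseudocodeword enumerators for protograph ensembles were obtained in \cite{ADR}. The work closest in method to ours is that of Mori \cite{Mori}, who, following Vontobel \cite{Vontobel}, avoids coefficient asymptotics by counting types of check-node configurations. We use the same count. Mori then differentiates a Lagrangian in the variable and check distributions, with one multiplier for each symbol and each normalization. His side constraints are linear. To prove Flanagan's theorem in that way, one would still have to deal with maxima on the boundary and find types that satisfy a quadratic constraint exactly.

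In this paper we do not differentiate the objective at all. We use Flanagan's multiplier equation as an explicit \emph{definition} of the would-be saddle point, leaving one real parameter to be fixed by the intermediate value theorem. An identity between relative entropies then forces the other equations, on the boundary as well as in the interior. This step borrows the linearization in Yuille's concave--convex procedure \cite{Yuille} and the exponential tilting familiar from information projections \cite{Csiszar}. The quadratic constraint is met, both there and in the count, by mixing in all-zero checks.

The theorem of \cite{Flanagan} is not literally true, and Theorem~\ref{thm:main} differs from it in three respects. The growth rate is an upper limit, which is a limit along $n=\ell!$. The relevant solution, namely one of largest value, may have zero coordinates. For odd check degree, the system may fail at finitely many normalized pseudoweights, where a modified system applies. Section~\ref{sec:examples} shows that these changes cannot be avoided. Under the assumption made tacitly in \cite{Flanagan}, that the dominant type has a positive saddle point, we obtain exactly the published equations with a positive solution.

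\section{Preliminaries and Notation}

Fix integers $j\ge1$, $k\ge2$ and $M\ge1$. Logarithms are natural, and $0\log0=0$. For probability vectors we write $h(p)=-\sum_a p_a\log p_a$ and $D(p\|p')=\sum_a p_a\log(p_a/p'_a)$. Recall that $D(p\|p')$ is convex in $p$, and is positive unless $p=p'$. When $np$ is an integer vector, the estimate $\log t!=t\log t-t+O(\log(t+2))$ gives, uniformly over $p$ on a fixed finite set,
\begin{equation}
\binom{n}{np}=\frac{n!}{\prod_a (np_a)!}=e^{nh(p)+O(\log n)} .
\label{eq:multinomial}
\end{equation}

Let $\cS\subseteq\{0,\dots,M\}^k$ be either of the following sets of \emph{patterns}:
\begin{itemize}
\item $\cS_{\rm cone}$, the vectors $s$ for which $\sum_i s_i$ is even and at least $2\max_i s_i$;
\item $\cS_{\rm cover}$, the integer sums of $M$ binary words of even weight.
\end{itemize}
Both sets contain $(r,r,0,\dots,0)$ for $0\le r\le M$. For even $k$ both contain every constant pattern.

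\medskip
\begin{definition}
Given a Tanner graph with $n$ variable nodes and check degree $k$, a vector $z\in\{0,\dots,M\}^n$ is a \emph{degree-$M$ pseudocodeword} if every check node reads a pattern of $\cS$ on its $k$ sockets. If $z\ne0$, its \emph{AWGN-pseudoweight} is $w(z)=(\sum_i z_i)^2/\sum_i z_i^2$.
\end{definition}
\medskip

The choice $\cS_{\rm cover}$ gives exactly the projections of codewords of $M$-covers. Indeed, the $M$ words at a check describe its $M$ copies, and over each edge the copies may be joined by any matching that pairs equal bits. The choice $\cS_{\rm cone}$ is the one enumerated in \cite[Proposition 1]{Flanagan}. That paper identifies the two, but they can differ: for $M=2$ and $k=3$, the pattern $(2,2,2)$ lies only in $\cS_{\rm cone}$. Our proof applies to both.

\medskip
\begin{definition}
The \emph{enumerating function} of a check node is
\[
B(x)=\sum_{s\in\cS}x_{s_1}\cdots x_{s_k},\qquad x=(x_0,\dots,x_M).
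\]
The \emph{marginal} $\bar\mu$ of a distribution $\mu$ on $\cS$ is the law of $s_i$, where $s$ is drawn from $\mu$ and $i$ is an independent uniform position.
\end{definition}
\medskip

For $\cS_{\rm cone}$, setting $x_0=1$ gives the polynomial $B^{(M)}$ of \cite{Flanagan}. Every $x\ge0$ with $B(x)>0$ defines a distribution $\nu_x(s)=x_{s_1}\cdots x_{s_k}/B(x)$ on $\cS$. Directly from this definition,
\begin{align}
\bar\nu_x(r)&=\frac{x_r}{kB(x)}\frac{\partial B(x)}{\partial x_r},
\label{eq:marginal}\\
h(\nu_x)&=\log B(x)-k\sum_r\bar\nu_x(r)\log x_r .
\label{eq:entropy}
\end{align}

\section{Growth Rate of the AWGN-Pseudoweight Distribution}

In the $(j,k)$-regular ensemble, the sockets of $n$ variable nodes of degree $j$ are matched uniformly at random to those of $m=jn/k$ check nodes of degree $k$. Let $N_w$ count the degree-$M$ pseudocodewords of AWGN-pseudoweight $w$. For rational $\alpha>0$, the \emph{growth rate} is
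\begin{equation}
G_M(\alpha)=\limsup_{n\to\infty}\frac1n\log\mathbb{E}[N_{\alpha n}],
\label{eq:G}
\end{equation}
taken over those $n$ for which $m$ and $\alpha n$ are integers.

For $q=(q_0,\dots,q_M)$ put
\[
\sigma(q)=\sum_r rq_r,\qquad g(q)=\sigma(q)^2-\alpha\sum_r r^2q_r .
\]
Let $\delta$ be the point mass on the zero pattern, and let $\cP$ be the set of distributions $\mu\ne\delta$ on $\cS$ with $g(\bar\mu)=0$. On $\cP$ we have $\sigma^2\ge\alpha\sigma$ and hence $\sigma\ge\alpha$, so $\cP$ is compact. We assume that $\cP$ is nonempty, since otherwise $N_{\alpha n}=0$ for all $n$. Define
\[
F(\mu)=\frac jk\,h(\mu)-(j-1)h(\bar\mu).
\]

\medskip
\begin{definition}
A \emph{solution} consists of a probability vector $q$ with $q_0<1$, a vector $x\ge0$ with $B(x)>0$, and a real number $\lambda$ such that, for $0\le r\le M$,
\begin{gather}
x_r\frac{\partial B(x)}{\partial x_r}=kq_rB(x),
\label{eq:sys1}\\
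x_r^{\,j}=q_r^{\,j-1}e^{-\lambda c_r},\quad\mbox{where } c_r=2r\sigma(q)-\alpha r^2,
\label{eq:sys2}\\
g(q)=0 .
\label{eq:sys3}
\end{gather}
When $q_r=0$, equation (\ref{eq:sys2}) means $x_r=0$. The \emph{value} of the solution is
\begin{equation}
\frac jk\log B(x)-j\sum_r q_r\log x_r-(j-1)h(q).
\label{eq:value}
\end{equation}
\end{definition}
\medskip

Up to the scaling of $x$, the solutions with all $q_r>0$ are precisely those of \cite{Flanagan}. To see this, rescale so that $x_0=1$, which affects neither (\ref{eq:sys1}) nor (\ref{eq:value}). The case $r=0$ of (\ref{eq:sys1}) follows from the others by homogeneity, and (\ref{eq:sys2}) becomes
\[
(j-1)\log\frac{q_r}{q_0}-j\log x_r=\lambda\bigl(2r\sigma(q)-\alpha r^2\bigr)
\]
for $1\le r\le M$.

\medskip
\begin{theorem}
\label{thm:main}
Let $\alpha>0$ be rational, with $\cP$ nonempty. Then $G_M(\alpha)=\max_{\cP}F$, and (\ref{eq:G}) is a limit along $n=\ell!$. Let $q$ be the marginal of any maximizer, and suppose that at least one of the following holds:
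\begin{enumerate}
\item[(i)] for this $q$, some $x\ge0$ with $B(x)>0$ satisfies (\ref{eq:sys1});
\item[(ii)] $k$ is even;
\item[(iii)] $\alpha$ lies outside a certain finite set depending only on $\cS$.
\end{enumerate}
Then $q$ extends to a solution $(q,x,\lambda)$ of (\ref{eq:sys1})--(\ref{eq:sys3}) whose value (\ref{eq:value}) is $G_M(\alpha)$, and no solution has a larger value.
\end{theorem}
\medskip

Condition (i) is plainly necessary for the conclusion. The proof in \cite{Flanagan} presupposes it with $x>0$, in which case all $q_r$ are positive and the solution has the published form.

\medskip
\begin{IEEEproof}
We twice use the following way of returning to $\cP$.

\medskip
\begin{lemma}
\label{lem:dilute}
Suppose that $\rho\ne\delta$ and $g(\bar\rho)\ge0$, and let $t=g(\bar\rho)/\sigma(\bar\rho)^2$. Then $\rho^\circ=(1-t)\rho+t\delta$ lies in $\cP$.
\end{lemma}
\medskip

Indeed $0\le t<1$, and both sums occurring in $g$ are multiplied by $1-t$. The new value of $g$ is therefore $(1-t)[g(\bar\rho)-t\sigma(\bar\rho)^2]=0$.

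\smallskip
\emph{Step 1: counting.}
Classify each pseudocodeword $z$ by the empirical distribution $\mu$ of its $m$ patterns. Every entry of $z$ is read $j$ times, so $z$ has type $\bar\mu$. Thus $w(z)=\alpha n$ if and only if $\mu\in\cP$. For a fixed vector of type $\bar\mu$, the word read on the $jn$ check sockets is uniform among the words of that type. Whenever $m\mu$ and $n\bar\mu$ are integer vectors, the expected size of the class $\mu$ is therefore
\[
\binom{n}{n\bar\mu}\binom{m}{m\mu}\Big/\binom{jn}{jn\bar\mu}=e^{nF(\mu)+O(\log n)}
\]
by (\ref{eq:multinomial}). There are at most $(m+1)^{|\cS|}$ classes, so $G_M(\alpha)\le\max_{\cP}F$.

Each rational point of $\cP$ meets the integrality conditions for all sufficiently divisible $n$. The matching lower bound along $n=\ell!$ thus follows if such points are dense in $\cP$. Any $\mu\in\cP$ is a convex combination of rational distributions arbitrarily close to it, for instance the vertices of its cell in a fine barycentric subdivision. Since $g$ is convex, one of them, say $\rho$, has $g(\bar\rho)\ge0$. Then $\rho^\circ\in\cP$ is rational, and it tends to $\mu$ as $\rho$ does.

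\smallskip
\emph{Step 2: choosing $\lambda$.}
Let $\mu$ be a maximizer, with marginal $q$. Then $\mu$ is supported in the set $\cS_q$ of patterns that use only symbols $r$ with $q_r>0$. With $c$ as in (\ref{eq:sys2}), expanding the square gives
\begin{equation}
g(q')=c\cdot(q'-q)+\sigma(q'-q)^2\quad\mbox{for all } q'.
\label{eq:expand}
\end{equation}
For real $\lambda$, \emph{define} $x$ by (\ref{eq:sys2}) and put $\nu=\nu_x$, whose support is $\cS_q$. We choose $\lambda$ so that
\begin{equation}
c\cdot\bar\nu=c\cdot q .
\label{eq:tangent}
\end{equation}
To see that this is possible, let $C(s)=\frac1k\sum_i c_{s_i}$. Then $c\cdot\bar\nu$ is the mean of $C$ under $\nu$, and $\nu(s)$ is proportional to a fixed positive weight times $e^{-\lambda kC(s)/j}$. As $\lambda\to\pm\infty$, this mean tends to the two extremes of $C$ on $\cS_q$. Hence $\lambda$ exists if $C$ is constant on $\cS_q$ or $c\cdot q$ lies strictly between its extremes. Each hypothesis ensures this.
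\begin{enumerate}
\item[(i)] By (\ref{eq:marginal}), $q$ is the marginal of a distribution with support exactly $\cS_q$, and $c\cdot q$ is the mean of $C$ under it.
\item[(ii)] Here $c\cdot q$ is a positively weighted mean of the numbers $c_r=C(r,\dots,r)$ with $q_r>0$, which include both extremes.
\item[(iii)] If $c\cdot q$ is an extreme, then $C=c\cdot q$ on the support $U$ of $\mu$. By (\ref{eq:expand}), $\alpha$ is then the minimum of $\sigma(\bar\rho)^2/\sum_r r^2\bar\rho_r$ over distributions $\rho\ne\delta$ on $U$. Each $U\subseteq\cS$ thus excludes at most one $\alpha$.
\end{enumerate}

\smallskip
\emph{Step 3: $\mu=\nu$.}
Put $K=\frac jk\log B(x)+\lambda\,c\cdot q$. For any distribution $\rho$ on $\cS_q$ with $c\cdot\bar\rho=c\cdot q$, the definition of $x$ gives
\[
\frac jk\sum_s\rho(s)\log\nu(s)=(j-1)\sum_r\bar\rho_r\log q_r-K,
\]
or equivalently
\begin{equation}
F(\rho)=K-\frac jk D(\rho\|\nu)+(j-1)D(\bar\rho\|q).
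\label{eq:key}
\end{equation}
This applies to $\mu$, for which the last term vanishes. By (\ref{eq:tangent}) it also applies to $\rho=(1-\varepsilon)\mu+\varepsilon\nu$, for which convexity gives $D(\rho\|\nu)\le(1-\varepsilon)D(\mu\|\nu)$. Therefore
\[
F(\rho)\ge F(\mu)+\varepsilon\frac jk D(\mu\|\nu).
\]
By (\ref{eq:expand}), $g(\bar\rho)=\varepsilon^2\sigma(\bar\nu-q)^2$. Lemma~\ref{lem:dilute} thus gives $\rho^\circ\in\cP$ at distance $O(\varepsilon^2)$ from $\rho$. The function $u\log u$ on $[0,1]$ changes by $O(\eta\log(1/\eta))$ over a distance $\eta$, so maximality of $\mu$ yields
\[
F(\mu)\ge F(\rho^\circ)\ge F(\mu)+\varepsilon\frac jk D(\mu\|\nu)-O\Bigl(\varepsilon^2\log\frac1\varepsilon\Bigr).
\]
Letting $\varepsilon\to0$ shows that $D(\mu\|\nu)=0$, that is, $\mu=\nu$.

Now (\ref{eq:marginal}) is (\ref{eq:sys1}), so $(q,x,\lambda)$ is a solution. By (\ref{eq:entropy}), its value is $F(\mu)=G_M(\alpha)$. The same two identities show that any solution $(q',x',\lambda')$ has $\nu_{x'}\in\cP$ and value $F(\nu_{x'})\le G_M(\alpha)$.
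\end{IEEEproof}
\medskip

The exceptional values of $\alpha$ need no new argument. If Step~2 finds no $\lambda$, then $C=c\cdot q$ on the support of $\mu$. Delete from $B$ and from $\cS_q$ the patterns with $C(s)\ne c\cdot q$, and take $\lambda=0$. Then (\ref{eq:tangent}) holds, and Step~3 gives a solution of value $G_M(\alpha)$ for the truncated polynomial.

For $M=1$ we have $q=(1-\alpha,\alpha)$, and (\ref{eq:value}) is Gallager's growth rate \cite{Gallager}. In this case (\ref{eq:G}) is also a limit over all $n$ with positive expectation, as stated in \cite{Flanagan}. Indeed, let a rational $\mu\in\cP$ be realized at length $L$. Write $n=n_0+\ell L$, where $n_0$ is the least length with positive expectation in the residue class of $n$ modulo $L$. Add $\ell$ copies of the pattern counts of $\mu$ to those of a class realized at length $n_0$. Since $\cP$ is now convex, the resulting classes lie in $\cP$, and they tend to $\mu$.

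\section{Examples and Discussion}
\label{sec:examples}

The examples below show that the three corrections are needed. They play no part in the proof. The first two use the $(3,6)$-regular ensemble with $M=2$ and $\cS=\cS_{\rm cone}$, a case evaluated in \cite{Flanagan}.

\medskip
\begin{example}[The limit need not exist]
Let $\alpha=3/5$. There are $359$ patterns, and a given position carries $0$, $1$ and $2$ in $117$, $121$ and $121$ of them respectively. Give the zero pattern mass $5/363$ and every other pattern mass $1/363$. The marginal is uniform, so this distribution lies in $\cP$, and
\[
G_2(\tfrac35)\ge\tfrac12\bigl(\log363-\tfrac5{363}\log5\bigr)-2\log3>0.73>\log2 .
\]
Now take $n=10p$ with $p>3$ prime. The expectation is positive, because the sockets of $6p$ ones can fill $3p$ checks. As $6p$ is squarefree, $w(z)=6p$ forces $\sum z_i=6pt$ and $\sum z_i^2=6pt^2$ with $t$ an integer. Then $t=\sum z_i^2/\sum z_i$ is $1$ or $2$, so $z$ lies in $\{0,1\}^n$ or in $\{0,2\}^n$. Along these lengths the growth rate is at most $\log2$.
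\end{example}

\medskip
\begin{example}[Positive solutions do not suffice]
Let $\alpha=1-\eta$ with $\eta>0$ small and rational. Give mass $\eta$ to each of the six patterns with one $0$ and five $2$'s, and the remaining mass to the all-$2$ pattern. This point of $\cP$ shows that $G_2(\alpha)\ge\eta\log(1/\eta)-O(\eta)>0$.

Suppose that solutions with all $q_r>0$ and with value $G_2(\alpha)$ exist along a sequence $\alpha\to1$. By (\ref{eq:sys3}), the variance of $q$ tends to zero while $\sigma(q)\ge\alpha$. Along a subsequence, therefore, either $q_1\to1$ or $q_2\to1$.

In the first case put $\theta=1-q_1$. Every pattern except the all-$1$ pattern has at least two entries other than $1$, so these patterns have total $\nu_x$-mass at most $3\theta$. Hence $h(\nu_x)\le3\theta\log(1/\theta)+O(\theta)$, whereas $h(q)\ge\theta\log(1/\theta)$. The value $\frac12h(\nu_x)-2h(q)$ is eventually negative, a contradiction.

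In the second case $\nu_x$ concentrates on the all-$2$ pattern, so $y_r=x_r/x_2\to0$ for $r=0,1$. Equation (\ref{eq:sys1}) gives $q_0\sim y_0$ and $q_1\sim5y_1^2$. Then (\ref{eq:sys2}) gives
\[
e^{\lambda(c_2-c_0)}\sim y_0\to0,\qquad e^{\lambda(c_2-c_1)}\sim\frac1{25y_1}\to\infty .
\]
Since $c\to(0,3,4)$, these require $\lambda$ to be both negative and positive. Thus, for all rational $\alpha<1$ close enough to $1$, no positive solution gives the growth rate.
\end{example}

\medskip
\begin{example}[Exceptions occur for odd $k$]
Let $M=1$, let $k$ be odd and let $\alpha=(k-1)/k$. Then $\cP$ consists of the distributions on words of weight $k-1$. A solution would have $q_0=1/k$ and hence $x_0>0$. The distribution $\nu_x\in\cP$ would then give positive mass to the zero pattern, so no solution exists.
\end{example}
\medskip

In a numerical evaluation of the growth rate, it is therefore not enough to find one positive root of the system. Each root gives a lower bound, and roots with zero coordinates must be included in the comparison.

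\end{document}
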